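\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\title{The Bias of Second-order Momentum is a Sharpness Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The Hessian-corrected momentum of Tran and Cutkosky moves its gradient estimate from one
iterate to the next by a Taylor expansion. Existing analyses bound the Taylor remainder or
remove it by randomization. We ask what the remainder does to the iterates. For the
normalized algorithm with step length $\eta\to0$ and small nondegenerate noise, we show
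that it acts as a subgradient of the \emph{sharpness} $\lambda_{\max}(\nabla^2F)$. Near a
manifold of minimizers, the algorithm descends the sharpness on a time scale of $\eta^{-1}$
iterations, whereas normalized gradient descent needs $\eta^{-2}$. Evaluating the Hessian
at the old iterate instead of the new one reverses the effect, and the unbiased variant
removes it. On strongly convex objectives, with momentum parameter $\alpha\propto\eta^2$,
the algorithm follows a Newton-type flow for
$F+\frac{\eta^2}{2\alpha}\lambda_{\max}(\nabla^2F)$. None of these results assumes that the
top eigenvalue is simple.
\end{abstract}

\section{Introduction}

Momentum averages gradients that were computed at old iterates, so it lags behind the
current gradient. Tran and Cutkosky \cite{TC} compensate for this lag by adding the
Hessian-vector product $\nabla^2f(x_{t+1},z)(x_{t+1}-x_t)$ to the momentum buffer. Their
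normalized algorithm, N-SGDHess, finds an $\epsilon$-critical point in the optimal
$O(\epsilon^{-3})$ oracle calls.

The compensation is not exact. With step length $\eta$, momentum parameter $\alpha$ and a
$\rho$-Lipschitz Hessian, it leaves a bias of up to $\rho\eta^2/(2\alpha)$ in the buffer.
The size of this bias is all that matters if any critical point will do. However, an
overparameterized model has a whole manifold of minimizers. The gradient vanishes on this
manifold, so even a small bias can decide which minimizer is returned. This raises a
question: \emph{in which direction does the bias point, and what does the algorithm minimize
as a result?}

We show that the bias points along a subgradient of the top Hessian eigenvalue. Its sign is
set by a choice that makes no difference to the bias bound: the Hessian is evaluated at
$x_{t+1}$ rather than at $x_t$. With the choice made in \cite{TC}, the algorithm prefers
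flat minima.

\subsection{Contributions}

We first take $\alpha\propto\eta$, which is the scaling produced by the tuning in
\cite[Theorem 5]{TC}. We derive the limiting dynamics on a manifold of minimizers
(Theorem~\ref{thm:limit}). The limit has inertia, and it dissipates the energy
$\log\lambda_{\max}+\frac12\|\dot X\|^2$ (Theorem~\ref{thm:energy}). For small $\eta$, the
algorithm therefore finds an $\epsilon$-stationary point of the sharpness on the manifold in
$O(\eta^{-1}\epsilon^{-2})$ iterations. The order $\eta^{-1}$ is optimal, because that many
steps of length $\eta$ are needed to travel a constant distance. If the Hessian is evaluated
at the old iterate, the algorithm climbs the sharpness instead. If it is evaluated at a
uniformly random point of the step, there is no drift on this time scale.

We then take $\alpha\propto\eta^2$. Here the penalty has a weight of constant order, and it
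displaces even the unique minimizer of a strongly convex function
(Theorem~\ref{thm:newton}).

Both results rest on an averaging lemma for normalized steps that needs no gap below the top
eigenvalue (Lemma~\ref{lem:avg}). This matters because lowering the top eigenvalue pushes it
toward the second one. In the example of Section~\ref{sec:example}, the gap vanishes at
every flattest minimizer.

\subsection{Related works}

Hessian-vector products were used for gradient tracking in \cite{Zhang,Arjevani}, and STORM
\cite{STORM} uses a difference of gradients for the same purpose. The Taylor remainder is
bounded in norm in \cite{TC,Khirirat}. It is removed by randomizing the evaluation point in
\cite{Zhang,Sadiev}, and by randomizing the step length in \cite{RanSOM}. To our knowledge,
its effect on the choice of minimizer has not been studied.

The closest result is due to Arora, Li and Panigrahi \cite{ALP}. They prove that slightly
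perturbed normalized gradient descent follows the gradient flow of
$\frac14\log\lambda_{\max}$ on a manifold of minimizers. Their time scale is $\eta^{-2}$ and
they assume an eigengap, though they need much less noise than we do. We borrow a key idea
from their analysis of quadratics: the top component of the rescaled gradient grows between
visits to a certain ball. We replace their invariant sets by a two-step inequality and add a
drift estimate that does not involve the eigengap.

The top eigenvalue is also reduced by sharpness-aware minimization \cite{BLB,WML} and by
damped Polyak step sizes \cite{CAH}. The observation that oscillation along the top
eigenvector exposes $\nabla\lambda_{\max}$ through the third derivative also underlies the
analysis of the edge of stability in \cite{DNL}. The heuristically derived central flows of
\cite{Cohen} describe repeated eigenvalues by a positive semidefinite matrix on the top
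eigenspace, as we do. Label noise reduces the trace of the Hessian \cite{Blanc,LWA}, and
Cowsik, Can and Glorioso \cite{CCG} showed that scaling momentum with the learning rate
accelerates that drift. Our passage to a differential inclusion is a standard compactness
argument in the spirit of \cite{BHS}.

\subsection{Problem setup}

Let $F(x)=\E_z[f(x,z)]$ be a $C^4$ function on $\R^d$. Write $H(x)=\nabla^2F(x)$, and let
$\lambda(x)$ be the largest eigenvalue of $H(x)$. We assume that, for positive constants
$L,\rho,\rho'$ and all $x$,
\begin{equation}\label{eq:smooth}
\|\nabla^2F(x)\|\le L,\qquad \|\nabla^3F(x)\|\le\rho,\qquad \|\nabla^4F(x)\|\le\rho' .
\end{equation}

Let $\cS$ be the set of positive semidefinite matrices of trace one. For $S\in\cS$ define
\[
J(x,S)=\nabla_x\langle H(x),S\rangle,\qquad
\gap(x,S)=\lambda(x)-\langle H(x),S\rangle\ge0 .
\]
Then $J(x,uu^\top)=\nabla^3F(x)[u,u]$ and $\|J\|\le\rho$. We call $S$ \emph{active} at $x$
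if $\gap(x,S)=0$. The vectors $J(x,S)$ with $S$ active form the Clarke subdifferential of
$\lambda$. Along any Lipschitz curve $X$, for almost every $\tau$,
\begin{equation}\label{eq:chain}
\tfrac{d}{d\tau}\lambda(X)=\langle J(X,S),\dot X\rangle
\quad\text{for every $S$ active at $X(\tau)$.}
\end{equation}
Indeed, $\tau'\mapsto\gap(X(\tau'),S)$ is minimized at $\tau$, so its derivative vanishes
whenever $X$ and $\lambda(X)$ are differentiable at $\tau$.

\begin{algorithm}[h]
\caption{Normalized SGD with Hessian-corrected momentum and a general evaluation point}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x_0$, $\hat g_0$, step length $\eta$, momentum parameter
$\alpha$, a distribution on $[0,1]$ with mean $\theta$.
\FOR{$t=0,1,\dots$}
\STATE $u_t\leftarrow\hat g_t/\|\hat g_t\|$ (a fixed unit vector if $\hat g_t=0$), and
$x_{t+1}\leftarrow x_t-\eta u_t$.
\STATE Independently sample $z_{t+1}$ and $\theta_{t+1}\in[0,1]$. Set
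$\tilde x_t\leftarrow x_t+\theta_{t+1}(x_{t+1}-x_t)$.
\STATE $\hat g_{t+1}\leftarrow(1-\alpha)\big(\hat g_t+\nabla^2f(\tilde x_t,z_{t+1})
(x_{t+1}-x_t)\big)+\alpha\nabla f(x_{t+1},z_{t+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{alg}. N-SGDHess is the case $\theta=1$, and the unbiased variant
with uniform $\theta_t$ has $\theta=\frac12$. Throughout, we write
\[
\varsigma=2\theta-1,\qquad e_t=\hat g_t-\nabla F(x_t),\qquad v_t=\hat g_t/\eta .
\]
The sampling noise enters $v_{t+1}$ through
\[
\zeta_{t+1}=\tfrac{\alpha}{\eta}\big(\nabla f(x_{t+1},z_{t+1})-\nabla F(x_{t+1})\big)
-(1-\alpha)\big(\nabla^2f(\tilde x_t,z_{t+1})-H(\tilde x_t)\big)u_t .
\]
Let $\E_t$ denote expectation given all samples up to time $t$. We assume that, for a fixed
$c_0>0$,
\begin{equation}\label{eq:noise}
\E_t[\zeta_{t+1}]=0,\qquad \E_t\|\zeta_{t+1}\|^4\le\nu^4,\qquad
\E_t[\zeta_{t+1}\zeta_{t+1}^\top]\succeq c_0\nu^2I .
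\end{equation}
We let $\eta\to0$ with $F$ fixed. The noise level $\nu$ depends on $\eta$ and satisfies
\begin{equation}\label{eq:level}
\eta\log^3(1/\eta)\le\nu,\qquad \nu\to0 .
\end{equation}
One example is full-batch training with a small perturbation:
$f(x,z)=F(x)+\sigma\langle z,x\rangle$ with $z$ uniform on the unit sphere has
$\nu=\alpha\sigma/\eta$ and $c_0=1/d$. Another is minibatches of size $B$, which give
$\nu\asymp B^{-1/2}$ if a single sample satisfies (\ref{eq:noise}) with $\nu\asymp1$.

The constants $C,c>0$ may change from line to line. They never depend on $\eta$ or on the
time horizon. In the proofs of Theorems~\ref{thm:limit} and~\ref{thm:newton}, $O(\cdot)$ may
also depend on the horizon and the initial data.

\section{Sharpness reduction on a manifold of minimizers}\label{sec:manifold}

We begin with an informal calculation. Normalized steps never shrink, so near a minimizer
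$y$ we expect the iterates to bounce between two points $y\pm\frac\eta2q$, where $q$ is a
top eigenvector. After a round trip the true gradient is back where it started. For
$\theta=1$, however, the two corrections add up to
\[
\big(H(y+\tfrac\eta2q)-H(y-\tfrac\eta2q)\big)\,\eta q
\;\approx\;\eta^2\nabla^3F(y)[q,q]\;=\;\eta^2\nabla\lambda(y).
\]
The buffer remembers about $1/\alpha$ steps, so it should accumulate the error
$\frac{\eta^2}{2\alpha}\nabla\lambda$. Normalized gradient descent feels only the average of
the two true gradients, which is $\frac{\eta^2}{8}\nabla\lambda$. This suggests a drift that
is faster by a factor of $4/\alpha$.

For the formal statement, we use a uniform version of the manifold assumption of
\cite{LWA,ALP}:
\begin{equation}\label{eq:manifold}
\begin{minipage}{0.85\textwidth}
$\Gamma\subset\R^d$ is a closed set and a $C^2$ submanifold of dimension less than $d$, on
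which $F=0$ and $\nabla F=0$. For $y\in\Gamma$, the kernel of $H(y)$ is the tangent space of
$\Gamma$, and all other eigenvalues are at least $\mu>0$.
\end{minipage}
\end{equation}
Let $P(y)$ be the orthogonal projector onto this kernel, and let $H^+$ denote the
pseudoinverse. The identity $(I-P(y))P(y')=H(y)^+(H(y)-H(y'))P(y')$ shows that $P$ is
$(2\rho/\mu)$-Lipschitz on $\Gamma$.

Fix $\kappa\ge3\rho/\mu$. The limiting system is
\begin{equation}\label{eq:system}
\dot X=-\frac{2P(X)p}{\lambda(X)},\qquad
\dot p=-\kappa p+\frac\varsigma2\,J\big(X,\ \dot X\dot X^\top+(1-\|\dot X\|^2)S\big),
\qquad S\text{ active at }X .
\end{equation}
A \emph{solution} is a Lipschitz pair $(X,p)$ with $X\in\Gamma$ and
$\|p\|\le\rho/(2\kappa)$ that satisfies (\ref{eq:system}) almost everywhere, for some
measurable $S(\tau)$. In particular, $\|\dot X\|\le\frac13$. Where the top eigenvalue is
simple, (\ref{eq:system}) is an ordinary differential equation with locally Lipschitz right
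side.

\begin{Theorem}\label{thm:limit}
Assume (\ref{eq:smooth}), (\ref{eq:noise}), (\ref{eq:level}), (\ref{eq:manifold}) and
$\nu=o(\sqrt\eta)$. Run Algorithm~\ref{alg} with $\alpha=\kappa\eta$ and
$\hat g_0=\nabla F(x_0)$, from a fixed $x_0$ with
$d_0=\dist(x_0,\Gamma)\le\frac{\mu}{3\rho}\sqrt{\mu/L}$. Let $\tau_0=4Ld_0/\mu$, and fix
$\tau_1>\tau_0$ and $\epsilon>0$. Then, with probability tending to one as $\eta\to0$, there
is a solution of (\ref{eq:system}) on $[\tau_0,\tau_1]$ such that
\[
\dist(x_t,\Gamma)\le C\eta\quad\text{and}\quad
\|x_t-X(\eta t)\|+\|e_t/\eta-p(\eta t)\|\le\epsilon
\qquad\text{whenever }\eta t\in[\tau_0,\tau_1].
\]
If $x_0\in\Gamma$, the solution starts from $(x_0,0)$.
\end{Theorem}

To describe where the solutions go, we measure stationarity of the sharpness on $\Gamma$ by
\[
\cR(y)=\min_{S\in\cS}\big\{\|P(y)J(y,S)\|+\gap(y,S)\big\}.
\]
This function is Lipschitz on $\Gamma$ and at most $\rho$. It vanishes exactly when some
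subgradient of $\lambda$ is normal to $\Gamma$.

\begin{Theorem}\label{thm:energy}
Assume (\ref{eq:smooth}) and (\ref{eq:manifold}). For a solution of (\ref{eq:system}) on any
interval, define
\[
E=\log\lambda(X)+\tfrac12\|\dot X\|^2\quad\text{if }\theta=1,\qquad
E=-\log\lambda(X)-\tfrac14\log\big(1-2\|\dot X\|^2\big)\quad\text{if }\theta=0 .
\]
In both cases,
\[
\dot E\le-\tfrac89\kappa\|\dot X\|^2\qquad\text{and}\qquad
\int\cR(X(\tau))^2\,d\tau\le C .
\]
Moreover, if the solution starts from $(x_0,0)$ at time $0$ and $\cR(x_0)>0$, then for all
$\tau>0$,
\[
\lambda(X(\tau))<\lambda(x_0)\ \text{ if }\theta=1,\qquad
X(\tau)=x_0\ \text{ if }\theta=\tfrac12,\qquad
\lambda(X(\tau))>\lambda(x_0)\ \text{ if }\theta=0 .
\]
\end{Theorem}

Let $y_t$ be a point of $\Gamma$ nearest to $x_t$. Since $\cR$ is bounded and Lipschitz,
comparing a Riemann sum with the integral in Theorem~\ref{thm:energy} gives the following.

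\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{thm:limit}, let $\theta=1$ and
$\tau_1=\tau_0+C\epsilon^{-2}$. With probability tending to one as $\eta\to0$, all iterates
with $\eta t\in[\tau_0,\tau_1]$ have $F(x_t)\le C\eta^2$, and the average of $\cR(y_t)^2$
over these iterates is at most $\epsilon^2$.
\end{Corollary}

The proof of Theorem~\ref{thm:limit} separates a slow variable $e_t$ from a fast variable
$v_t$. Denote the Taylor remainder by
$\delta_t=\nabla F(x_t)+H(\tilde x_t)(x_{t+1}-x_t)-\nabla F(x_{t+1})$. The momentum update
can be written in two ways:
\begin{align}
e_{t+1}&=(1-\alpha)(e_t+\delta_t)+\eta\zeta_{t+1},\label{eq:slow}\\
v_{t+1}&=v_t-H(\tilde x_t)u_t+\zeta_{t+1}-\tfrac\alpha\eta(e_t+\delta_t).\label{eq:fast}
\end{align}
We need one lemma for each recursion. Both are proved in the Appendix.

\begin{Lemma}\label{lem:slow}
Assume (\ref{eq:smooth}), (\ref{eq:noise}) and $\eta\le\nu$. For every $T$ there is a random
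variable $A\ge0$ with $\E[A]\le C\eta\nu\sqrt T$ such that, for all $t\le T$,
\begin{gather*}
\|e_t\|\le\|e_0\|+\frac{\rho\eta^2}{2\alpha}+A,\\
\Big\|e_t-e_0-\sum_{s<t}\Big(\frac{\varsigma\eta^2}{2}J(x_s,u_su_s^\top)-\alpha e_s\Big)\Big\|
\le A+CT\eta^2(\eta+\alpha).
\end{gather*}
\end{Lemma}

\begin{Lemma}\label{lem:avg}
Let $H\ne0$ be a symmetric matrix with nonzero eigenvalues in $[\mu,L]$, top eigenvalue
$\lambda$ and kernel projector $P$. Let $N=\lceil\log^2(1/\nu)\rceil$, and consider an
adapted process
\[
v_{t+1}=v_t-Hu_t+\zeta_{t+1}+\beta_{t+1},\qquad u_t=v_t/\|v_t\|,\qquad 0\le t<N,
\]
started from a fixed $v_0$ with $\|v_0\|\le R$ and $\|Pv_0\|\le\lambda/5$. Assume
(\ref{eq:noise}), and assume that $\max_t\|\beta_t\|\le\beta$ whenever
$\max_t\|\zeta_t\|\le1$, for a number $\beta\le\nu$. Let $\bar u$ and $\bar\Sigma$ be the
averages of $u_t$ and $u_tu_t^\top$ over $t<N$. Set $V=-2Pv_0/\lambda$ and
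\[
\err=\|\bar u+V\|+\|P\bar\Sigma-VV^\top\|
+\big|\langle H,\bar\Sigma\rangle-\lambda(1-\|V\|^2)\big| .
\]
Then $\E[\err]\le C\big(\log^{-1/2}(1/\nu)+\beta/\nu\big)^{1/2}$ for all $\nu\le c$, where
$C$ and $c$ depend only on $\mu,L,R,c_0$.
\end{Lemma}

By Lemma~\ref{lem:slow}, the bias depends on the steps only through the average of
$u_tu_t^\top$. Lemma~\ref{lem:avg} says that the normal part of this average has nearly
maximal Rayleigh quotient. It makes no claim about alignment with any particular eigenvector,
which is why no eigengap is needed.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Apply Lemma~\ref{lem:slow} with $T=\lceil\tau_1/\eta\rceil$. Then
$\E[A/\eta]=O(\nu/\sqrt\eta)\to0$, and
\begin{equation}\label{eq:ebound}
\|e_t\|/\eta\le\rho/(2\kappa)+A/\eta\le\mu/6+A/\eta\qquad(t\le T).
\end{equation}

\emph{Step 1: the iterates reach $\Gamma$ and stay close.} Let $d_t=\|x_t-y_t\|$. The vector
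$x_t-y_t$ is normal to $\Gamma$. So whenever $d_t\le\mu/\rho$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\tfrac\mu3d_t^2\le F(x_t)\le\tfrac L2d_t^2,\qquad
\tfrac\mu2d_t\le\|\nabla F(x_t)\|\le Ld_t,\qquad
\|P(y_t)\nabla F(x_t)\|\le\tfrac\rho2d_t^2 .
\end{equation}
Suppose $A\le\mu\eta/50$, so that $\|e_t\|\le0.19\mu\eta$ for $t\le T$. Since
$\langle\nabla F(x_t),u_t\rangle\ge\|\nabla F(x_t)\|-2\|e_t\|$, smoothness gives
\[
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+L\eta^2 .
\]
Let $\eta$ be small and $d_t\le\mu/(2\rho)$. If $d_t<4L\eta/\mu$, then
$F(x_{t+1})\le C\eta^2$. Otherwise $F(x_{t+1})\le F(x_t)-\eta\mu d_t/4$, and so $\sqrt F$
drops by at least $\frac{\eta\mu}{8}\sqrt{2/L}$.

By induction, using (\ref{eq:taylor}) and the bound on $d_0$, we have
$F(x_t)\le\max\{F(x_0),C\eta^2\}$ and $d_t\le\mu/(2\rho)$ for all $t\le T$. Because
$\sqrt{F(x_0)}\le d_0\sqrt{L/2}$, the case $d_t<4L\eta/\mu$ occurs by time $\tau_0/\eta$.
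From then on $F(x_t)\le C\eta^2$, and hence $d_t\le C_1\eta$ for a constant $C_1$.

\emph{Step 2: averaging.} Split the times with $\eta t\in[\tau_0,\tau_1]$ into consecutive
windows of $N=\lceil\log^2(1/\nu)\rceil$ steps, discarding an incomplete last window. Call
the window starting at $t$ \emph{good} if $d_t\le C_1\eta$ and $\|e_t\|\le0.19\mu\eta$. This
is decided at time $t$. For a good window, (\ref{eq:taylor}) gives
\[
\|v_t\|\le C,\qquad P(y_t)v_t=P(y_t)e_t/\eta+O(\eta),\qquad
\|P(y_t)v_t\|\le\mu/5\le\lambda(y_t)/5 .
\]
For $s$ in the window, $\|H(\tilde x_s)-H(y_t)\|\le CN\eta$. If all noise vectors in the
window have norm at most $1$, then also $\|e_s\|\le CN\eta$ by (\ref{eq:slow}). So
(\ref{eq:fast}) satisfies the hypotheses of Lemma~\ref{lem:avg}, conditionally on the past,
with $H=H(y_t)$ and $\beta=CN\eta$. By (\ref{eq:level}), $\beta/\nu\to0$. Therefore
\[
\mathcal D=A/\eta+N\eta\sum_{\text{good windows}}\err
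\]
has expectation tending to zero.

\emph{Step 3: the limit.} Suppose the theorem fails. Then there are $\eta_n\to0$ and sample
paths with $\mathcal D\to0$ on which the conclusion is false. By Step 1, all windows of these
paths are eventually good.

View the paths as step functions of $\tau=\eta t$. By Lemma~\ref{lem:slow} and
(\ref{eq:ebound}), $x_t$ and $e_t/\eta$ are within $o(1)$ of uniformly bounded, uniformly
Lipschitz functions. Along a subsequence they converge uniformly to Lipschitz functions $X$
and $p$, with $X\in\Gamma$ and $\|p\|\le\rho/(2\kappa)$. In the weak-$*$ topology of
$L^\infty$, $u_t$ converges to $-\dot X$, and along a further subsequence $u_tu_t^\top$
converges to an $\cS$-valued function $\Sigma$. Since $J$ is linear in its second argument,
Lemma~\ref{lem:slow} gives
\[
\dot p=-\kappa p+\tfrac\varsigma2J(X,\Sigma).
\]
The windows have length $N\eta\to0$, so the window averages $\bar u$ and $\bar\Sigma$ have
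the same weak-$*$ limits as $u_t$ and $u_tu_t^\top$. The quantities $H,P,\lambda,V$ frozen on
each window converge uniformly. Thus $\mathcal D\to0$ implies that, almost everywhere,
\[
\dot X=-2P(X)p/\lambda(X),\qquad P(X)\Sigma=\dot X\dot X^\top,\qquad
\langle H(X),\Sigma\rangle=\lambda(X)(1-\|\dot X\|^2).
\]
The first two identities give $\Sigma=\dot X\dot X^\top+(I-P)\Sigma(I-P)$. The last summand
is positive semidefinite with trace $1-\|\dot X\|^2\ge\frac89$, so it equals
$(1-\|\dot X\|^2)S$ with $S\in\cS$. The third identity says that $S$ is active. Hence $(X,p)$
is a solution, and it starts from $(x_0,0)$ if $x_0\in\Gamma$. This contradicts the choice of
the paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Write $H,P,\lambda$ for their values along $X$. Let $b=Pp=-\lambda\dot X/2$ and
$W=\|\dot X\|^2\le\frac19$. All of these are Lipschitz in $\tau$. Differentiating $HP=0$ and
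$P^2=P$ gives $\dot HP+H\dot P=0$ and $P\dot PP=0$. It follows that
\[
PJ(X,\dot X\dot X^\top)=P\dot HP\dot X=0,\qquad \dot Pb=-H^+\dot Hb,
\]
where $J$ is extended linearly in its second argument. By the first identity,
\begin{equation}\label{eq:b}
\dot b=\dot Pp-\kappa b+\tfrac\varsigma2(1-W)\,PJ(X,S).
\end{equation}
By the second identity and $\kappa\ge3\rho/\mu$,
\[
\frac4{\lambda^2}|\langle b,\dot Pp\rangle|
\le\frac4{\lambda^2}\cdot\frac{\rho\sqrt W}{\mu}\cdot\frac{\lambda\sqrt W}{2}
\cdot\frac{\rho}{2\kappa}=\frac{\rho^2W}{\lambda\mu\kappa}\le\frac{\kappa W}9 .
\]
The chain rule (\ref{eq:chain}) gives $\langle b,J(X,S)\rangle=-\lambda\dot\lambda/2$.
Differentiating $W=4\|b\|^2/\lambda^2$ now yields
\[
\tfrac12\dot W+\big(\varsigma(1-W)+W\big)\frac{\dot\lambda}{\lambda}\le-\tfrac89\kappa W .
\]
For $\varsigma=1$ this is the bound on $\dot E$. For $\varsigma=-1$, the bound follows on
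dividing by $1-2W\in[\frac79,1]$. In both cases $E$ is bounded, so $\int W\le C$.

Next we bound $\cR$. Fix $\tau$, and let $\Lambda(\tau)=\int_\tau^{\tau+1}\|\dot X\|$. Let
$\chi(s)=6(s-\tau)(\tau+1-s)$, which has integral one on $[\tau,\tau+1]$ and vanishes at the
endpoints. Multiply (\ref{eq:b}) by $\chi$ and integrate, treating $\dot b$ by parts. Each of
$\|b\|$, $\|\dot P\|$ and $W$ is at most $C\|\dot X\|$, so
\[
\Big\|\int_\tau^{\tau+1}\chi\,PJ(X,S)\Big\|\le C\Lambda(\tau).
\]
On this interval $X$ stays within $\Lambda(\tau)$ of $X(\tau)$. Using the matrix
$\int\chi S\in\cS$ in the definition of $\cR$ therefore gives
$\cR(X(\tau))\le C\Lambda(\tau)$. By Cauchy--Schwarz and Fubini,
$\int\Lambda^2\le\int W\le C$. The final unit of time, where $\Lambda$ is undefined,
contributes at most $\rho^2$ to $\int\cR^2$.

Finally, let the solution start from $(x_0,0)$. If $\varsigma=0$, then $p\equiv0$ and
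$X\equiv x_0$. If $\varsigma=\pm1$, the velocity term of $E$ is nonnegative and vanishes at
time $0$, so
\[
\varsigma\log\frac{\lambda(X(\tau))}{\lambda(x_0)}\le-\tfrac89\kappa\int_0^\tau W .
\]
If the integral were zero, then $X=x_0$ and $b=0$ on $[0,\tau]$. Equation (\ref{eq:b}) would
then give $\cR(x_0)=0$.
\end{proof}

\section{Long memory and a penalty of constant weight}

In Section~\ref{sec:manifold}, the weight $\eta^2/(2\alpha)$ tends to zero, so the bias can
only select among minimizers of $F$. We now hold this weight fixed. The noise may tend to
zero arbitrarily slowly, and the initial buffer is arbitrary.

\begin{Theorem}\label{thm:newton}
Assume (\ref{eq:smooth}), (\ref{eq:noise}), (\ref{eq:level}), and $H(x)\succeq\mu I\succ0$
for all $x$. Fix $\gamma>0$, $x_0$ and $\hat g_0$, and run Algorithm~\ref{alg} with
$\alpha=\eta^2/(2\gamma)$. Fix $\tau_1,\epsilon>0$. With probability tending to one as
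$\eta\to0$, there is a Lipschitz solution on $[0,\tau_1]$ of
\begin{equation}\label{eq:newton}
H(X)\dot X=-\nabla F(X)-\varsigma\gamma J(X,S),\quad S\text{ active at }X,\qquad
\nabla F(X(0))=\nabla F(x_0)-\hat g_0,
\end{equation}
such that $\|x_t-X(\alpha t)\|\le\epsilon$ whenever
$2\|\hat g_0\|/(\mu\eta)\le t\le\tau_1/\alpha$.

Along every solution, the function $\Phi=F+\varsigma\gamma\lambda$ satisfies
$\frac{d}{d\tau}\Phi(X)=-\langle\dot X,H(X)\dot X\rangle$ almost everywhere. If $\theta=1$
and $\gamma\rho'<\mu$, then $\Phi$ is strongly convex and
\[
\Phi(X(\tau))-\min\Phi\le e^{-2(\mu-\gamma\rho')\tau/L}\big(\Phi(X(0))-\min\Phi\big).
\]
\end{Theorem}

Thus N-SGDHess follows a subgradient flow of $F+\gamma\lambda$ that is preconditioned by
$(\nabla^2F)^{-1}$, although it never solves a linear system or an eigenvalue problem. The
proof is in the Appendix.

The theorem also shows that the bias term in the analysis of \cite{TC} is attained. Let
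$d=1$, let $F'''=\rho$ near the minimizer of $F$, and let $\gamma$ be small. Then the
minimizer of $\Phi$ has $|F'|=\rho\gamma=\rho\eta^2/(2\alpha)$.

\section{An example}\label{sec:example}

Consider
\[
F(a,b_1,b_2)=(2+\sin a)(1-\cos b_1)+(2-\sin a)(1-\cos b_2).
\]
Assumptions (\ref{eq:smooth}) and (\ref{eq:manifold}) hold with $\Gamma$ the $a$-axis and
$\mu=1$. On $\Gamma$ we have $\lambda=2+|\sin a|$, and $\cR$ vanishes exactly at the
multiples of $\pi/2$. Take a solution of (\ref{eq:system}) on $[0,\infty)$ that starts at
$a_0\in(0,\pi/2)$ with $p=0$. For $\theta\in\{0,1\}$, the function $\cR(X(\tau))$ is
Lipschitz and square integrable, so it tends to zero. Theorem~\ref{thm:energy} then gives
three different outcomes.

\begin{center}
\begin{tabular}{lll}
\hline
Hessian evaluated at & Limit of $a$ & Limiting sharpness\\
\hline
the new iterate (N-SGDHess) & $0$ & $2$, the minimum\\
the midpoint or a uniform point & $a_0$ & $2+\sin a_0$, unchanged\\
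the old iterate & $\pi/2$ & $3$, the maximum\\
\hline
\end{tabular}
\end{center}
At the point selected by N-SGDHess, the top eigenvalue is double and $\lambda$ is not
differentiable.

\section{Conclusion and Future Work}

The Taylor remainder of normalized Hessian-corrected momentum acts as a sharpness penalty
with weight $(2\theta-1)\eta^2/(2\alpha)$. Variants that satisfy the same bias bound can
therefore select opposite ends of a manifold of minimizers.

Our results are asymptotic in $\eta$ and need noise that is small but nondegenerate. In
particular, Theorem~\ref{thm:limit} needs an exact first gradient and batches larger than
$1/\eta$. Its speedup is measured in iterations, against full-batch normalized gradient
descent. We have not determined the bias at a fixed batch size. The unnormalized algorithm
used in the experiments of \cite{TC} also remains open, so we do not claim to explain those
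experiments.

\appendix
\section{Appendix}

\subsection{Supplemental Lemma}

For $v=ru$ with $r\ge0$ and $\|u\|=1$, define $\Psi(v)=v-Hu=(rI-H)u$. The next lemma shows
that an orbit of $\Psi$ that leaves the ball of radius $\frac12$ returns to it immediately.

\begin{Lemma}\label{lem:two}
Let $H$ be symmetric with nonzero eigenvalues in $[m,1]$, where $0<m\le1$, and with kernel
projector $P$. Let $r=\|v\|$ and $\bar r=\|\Psi(v)\|$.
\begin{enumerate}
\item[(a)] $\bar r\le\max\{r,1-r\}$.
\item[(b)] If $\frac12\le r\le\frac{1+m}2$ and $\|Pv\|\le\frac14$, then $\bar r\le\frac12$.
\item[(c)] If $r<\frac12<\bar r$, then $\|\Psi(\Psi(v))\|\le\frac12$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $Y\in[0,1]$ be a random eigenvalue of $H$, with probabilities given by the squared
coordinates of $u$ in an eigenbasis. Then $\bar r^2=\E(r-Y)^2$, which gives (a). For the
other parts we use the identity
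\begin{equation}\label{eq:id}
(\tfrac12+s-y)^2=(\tfrac12-s)^2+(2s-y)(1-y).
\end{equation}

(b) Take $s=r-\frac12\in[0,m/2]$. The last term of (\ref{eq:id}) is nonpositive for
$y\in[m,1]$ and equals $2s$ at $y=0$. Also $\Pr(Y=0)=\|Pv\|^2/r^2\le\frac14$. Hence
$\bar r^2\le(\frac12-s)^2+s/2\le\frac14$.

(c) We first show that
\begin{equation}\label{eq:eighth}
\E\big[(1-Y)^2(Y-r)^2\big]\le\tfrac18 .
\end{equation}
Let $k=\frac12-r\in(0,\frac12]$. Since $\E(Y-r)^2>\frac14$, it suffices to show that
\[
\varphi(y)=(1-y)^2(y-r)^2+\frac{(y-r)^2-\frac14}{8k(1+k)}\le\frac18
\qquad\text{for }y\in[0,1].
\]
\begin{itemize}
\item On $[0,r]$, $\varphi$ is decreasing. Moreover
$\varphi(0)=r^2-\frac{1-k}{8(1+k)}\le\frac18$, because $(1-2k)^2(1+k)\le1$.
\item On $[r,1-k]$, the first term is at most $\frac1{16}$ and the second is nonpositive.
\item For $y=1-z$ with $0\le z\le k$, the first term is at most $z^2(1-z)^2\le z/4$. The
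second equals $\frac{(k-z)(1+k-z)}{8k(1+k)}\le\frac18-\frac z{8k}\le\frac18-\frac z4$.
\end{itemize}
This proves (\ref{eq:eighth}). Now take $s=\bar r-\frac12$, which lies in $(0,\frac12]$ by
(a). Using (\ref{eq:id}), the bound $2s-y\le2s(1-y)$, and (\ref{eq:eighth}), we obtain
\[
\|\Psi(\Psi(v))\|^2=\frac{\E[(\bar r-Y)^2(r-Y)^2]}{\bar r^2}
\le(\tfrac12-s)^2+\frac{2s}{8\bar r^2}
=\frac14-s\Big(1-s-\frac1{(1+2s)^2}\Big).
\]
The last bracket is nonnegative, because $(1-s)(1+2s)\ge1$ on $[0,\frac12]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}

With $\Delta=x_{t+1}-x_t=-\eta u_t$, we have
\[
\delta_t=\int_0^1\big(H(x_t+\theta_{t+1}\Delta)-H(x_t+s\Delta)\big)\Delta\,ds .
\]
By (\ref{eq:smooth}), $\|\delta_t\|\le\rho\eta^2/2$ and
$\|\delta_t-(\theta_{t+1}-\frac12)\eta^2J(x_t,u_tu_t^\top)\|\le C\eta^3$. Define the
martingales
\[
M_t=\sum_{s<t}\zeta_{s+1},\qquad M'_t=\sum_{s<t}(\theta_{s+1}-\theta)J(x_s,u_su_s^\top),
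\]
and set $A=2\eta\max_{t\le T}\|M_t\|+\eta^2\max_{t\le T}\|M'_t\|$. Doob's inequality and
$\eta\le\nu$ give $\E[A]\le C\eta\nu\sqrt T$.

The first bound follows by unrolling (\ref{eq:slow}), since summation by parts gives
$\|\sum_{s=1}^t(1-\alpha)^{t-s}\zeta_s\|\le2\max_{s\le t}\|M_s\|$. The second follows by
summing $e_{s+1}-e_s=-\alpha e_s+\delta_s-\alpha\delta_s+\eta\zeta_{s+1}$ over $s<t$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}

Let $\ell=\log(1/\nu)$ and $\epsilon_1=\ell^{-1/2}+\beta/\nu$. Throughout, $\nu$ is
sufficiently small. The idea is that the top component of $v_t$ grows whenever $\|v_t\|$ runs
below $\lambda/2$ on average. The noise keeps this component away from zero, and it cannot
grow forever.

\emph{Step 1: reductions.} Replace $\zeta_t$ by $0$ when $\|\zeta_t\|>\nu^{2/3}$, and replace
$\beta_t$ by $0$ when $\|\beta_t\|>\beta$. This changes the process with probability at most
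$N\nu^{4/3}$, which is harmless because $\err$ is bounded. The truncation changes the
conditional mean of $\zeta_t$ by at most $\nu^2$, and its second moment by at most
$\nu^{8/3}$. Move the conditional mean into $\beta_t$. Then divide $H$, $v_t$, $\zeta_t$ and
$\beta_t$ by $\lambda\in[\mu,L]$.

We may now assume that $\lambda=1$, that the nonzero eigenvalues are at least $m=\mu/L$, and
that
\begin{gather*}
\E_t[\zeta_{t+1}]=0,\qquad \E_t\|\zeta_{t+1}\|^4\le C\nu^4,\qquad
\E_t[\zeta_{t+1}\zeta_{t+1}^\top]\succeq c\nu^2I,\\
\|\beta_t\|\le C(\beta+\nu^2),\qquad \|\zeta_t\|+\|\beta_t\|\le\xi:=C\nu^{2/3}.
\end{gather*}
Write $r_t=\|v_t\|$, $w_t=\|Pu_t\|^2$ and $b=Pv_0$. Since $N\xi\to0$,
Lemma~\ref{lem:two}(a) gives $r_t\le C$. Since $PH=0$, we also have $\|Pv_t-b\|\le N\xi$, and
so $\|Pv_t\|\le\frac14$. For $Q_t=\langle v_t,H^+v_t\rangle\in[0,C]$, expanding the square
gives
\begin{equation}\label{eq:Q}
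Q_{t+1}-Q_t=\langle u_t,Hu_t\rangle-2r_t(1-w_t)+O(\xi).
\end{equation}

\emph{Step 2: blocks.} Call a time $t$ \emph{low} if $r_t\le\frac12+5\xi$. If
$r_t>\frac{1+m}2$, then $w_t\le\frac14$ and $\langle u_t,Hu_t\rangle\le1-w_t$, so by
(\ref{eq:Q}) the value of $Q$ drops by at least $m/2$. Hence $r_t\le\frac{1+m}2$ for some
$t\le C$. By Lemma~\ref{lem:two}(b), either this $t$ or $t+1$ is low.

Starting from the first low time, we cut time into blocks. At a low time $t$, put $r=r_t$
and $\bar r=\|\Psi(v_t)\|$. We define the block, its noiseless endpoint $v^*$ and its
\emph{deficit} $D\in[0,\frac12]$ as follows.
\begin{itemize}
\item If $\bar r\le\frac12$, the block is $\{t\}$, with $v^*=\Psi(v_t)$ and
$D=(\frac12-r)_+$.
\item If $\bar r>\frac12$, the block is $\{t,t+1\}$, with $v^*=\Psi(\Psi(v_t))$ and
$D=1-r-\bar r$. In this case $r<\frac12$ by Lemma~\ref{lem:two}(b), and $D\ge0$ by
Lemma~\ref{lem:two}(a).
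\end{itemize}
All of these are determined at time $t$. In both cases $\|v^*\|\le\frac12$, by
Lemma~\ref{lem:two}(c). On $\{\|v\|\ge\frac13\}$, the Jacobian
$\Psi'(v)=I-H(I-uu^\top)/\|v\|$ has norm at most $4$, and $\Psi''$ is bounded. So the first
time $t'$ after the block satisfies $\|v_{t'}-v^*\|\le5\xi$. It is therefore low, and it
starts the next block. We keep the blocks that start by time $N-2$. They cover all but at
most $C$ of the times $t<N$.

\emph{Step 3: the total deficit is small.} Fix any unit vector $q$ with $Hq=q$. For a block
starting at $t$, let $a$, $a^*$ and $a'$ be the inner products of $q$ with $v_t$, $v^*$ and
$v_{t'}$. The map $\Psi$ multiplies the $q$-component of $v\ne0$ by $1-1/\|v\|$. Also
\[
\frac{1-r}{r}=1+\frac{1-2r}{r},\qquad
\frac{(1-r)(1-\bar r)}{r\bar r}=1+\frac{1-r-\bar r}{r\bar r},
\]
and $r\bar r\le\frac14$ for a block of length two. Hence
\begin{equation}\label{eq:grow}
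|a^*|\ge(1+4D)|a|\ \text{ if }r\le\tfrac12,\qquad
|a^*|\ge(1-20\xi)|a|\text{ and }D=0\ \text{ if }r>\tfrac12 .
\end{equation}
This also holds for $r=0$, since then $a=0$.

By Taylor's theorem, $a'=a^*+Z+O(\beta+\xi^2)$. Here $Z=\langle q,\zeta_{t+1}\rangle$ for a
block of length one, and $Z=\langle q,\Psi'(\Psi(v_t))\zeta_{t+1}+\zeta_{t+2}\rangle$ for a
block of length two. Martingale differences are orthogonal, so in both cases
\[
\E_t[Z]=0,\qquad \E_t[Z^2]\ge c\nu^2,\qquad \E_t[Z^4]\le C\nu^4 .
\]
Let $\psi(a)=\sqrt{1+a^2/\nu^2}$, which is even, convex and $(1/\nu)$-Lipschitz. We claim
that
\begin{equation}\label{eq:psi}
\bar\psi:=\E_t[\psi(a^*+Z)]\ge(1+cD-20\xi)\,\psi(a).
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose $r>\frac12$. The claim follows from Jensen's inequality, (\ref{eq:grow}), and
$\psi(ka)\ge k\psi(a)$ for $k\in[0,1]$.
\item Suppose $r\le\frac12$ and $|a^*|\le\nu$. Then
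$\psi(a^*+Z)\ge\psi(a^*)+\psi'(a^*)Z+c\min\{Z^2/\nu^2,1\}$. The Paley--Zygmund inequality
gives $\bar\psi\ge\psi(a^*)+c$. This suffices, as $\psi(a)\le\psi(a^*)\le\sqrt2$.
\item Suppose $r\le\frac12$ and $|a^*|>\nu$. The interval $[|a^*|/(1+4D),|a^*|]$ has length
at least $4D|a^*|/3$, and $\psi'\ge c/\nu$ on it. Jensen's inequality and (\ref{eq:grow})
give $\bar\psi-\psi(a)\ge cD|a^*|/\nu\ge cD\psi(a)/\sqrt2$.
\end{itemize}

Now let $K=\sqrt\ell$ and $\phi(a)=\log(K+\psi(a))$. The second derivative of
$s\mapsto\log(K+s)$ is at least $-K^{-2}$ on $[0,\infty)$, and $\psi(a^*+Z)$ has conditional
variance at most $C$. Therefore $\E_t[\phi(a^*+Z)]\ge\log(K+\bar\psi)-CK^{-2}$. In addition,
$\phi$ is $1/(K\nu)$-Lipschitz and $\frac1{2K}\le\frac{\psi}{K+\psi}\le1$. Together with
(\ref{eq:psi}), these facts give
\[
\E_t[\phi(a')]-\phi(a)\ge\frac{cD}K-C\Big(\xi+\frac1{K^2}+\frac{\beta+\xi^2}{K\nu}\Big)
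\ge\frac{cD-C\epsilon_1}{K}.
\]
There are at most $N$ blocks, and they start at stopping times. The increments of $\phi$
telescope to at most $C\ell$, because $r_t\le C$. So
$\bar D=\frac1N\sum_{\text{blocks}}D$ satisfies
\[
\E[\bar D]\le C(K\ell/N+\epsilon_1)\le C\epsilon_1 .
\]

\emph{Step 4: the averages.} Let $\epsilon_2=\sqrt{\bar D}+N\xi+1/N$. Then
$\E[\epsilon_2]\le C\sqrt{\epsilon_1}$, so it remains to show that $\err=O(\epsilon_2)$. Over
each block, the sum of $\frac12-r_s$ is $D+O(\xi)$. Thus
\begin{equation}\label{eq:r}
\frac1N\sum_{t<N}r_t=\frac12+O(\epsilon_2).
\end{equation}

Next we show that $|1-2r_s|\sqrt{w_s}=O(\sqrt D+\xi)$ for every time $s$ in a block. This is
immediate for a block of length one. For a block $\{t,t+1\}$, we have
\[
\bar r^2\le w_tr^2+(1-w_t)(1-r)^2=(1-r)^2-w_t(1-2r).
\]
So $D\ge w_t(1-2r)/2$, and hence $(1-2r)\sqrt{w_t}\le\sqrt{2D}$. The case $s=t+1$ follows
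from $|1-2r_{t+1}|\le1-2r+2\xi$ and
$\sqrt{w_{t+1}}\le(r\sqrt{w_t}+\xi)/(\frac12-\xi)\le\sqrt{w_t}+O(\xi)$.

Since $Pu_s-2Pv_s=(1-2r_s)Pu_s$, Cauchy--Schwarz now gives
\begin{equation}\label{eq:Pu}
\frac1N\sum_{t<N}\|Pu_t-2b\|=O(\epsilon_2).
\end{equation}
Summing the recursion gives $H\bar u=O(1/N+\xi)$, so $(I-P)\bar u=O(\epsilon_2)$. Combining
this with (\ref{eq:Pu}),
\[
\bar u=2b+O(\epsilon_2),\qquad
P\bar\Sigma=2b\bar u^\top+O(\epsilon_2)=4bb^\top+O(\epsilon_2).
\]
Finally, $r_tw_t=\langle Pv_t,Pu_t\rangle$ has average $2\|b\|^2+O(\epsilon_2)$. Averaging
(\ref{eq:Q}) and using (\ref{eq:r}) gives
$\langle H,\bar\Sigma\rangle=1-4\|b\|^2+O(\epsilon_2)$. Since $V=-2b$, the lemma follows.
\qed

\subsection{Proof of Theorem~\ref{thm:newton}}

Apply Lemma~\ref{lem:slow} with $T=\lceil\tau_1/\alpha\rceil=O(\eta^{-2})$. Then
$\E[A]=O(\nu)$. On the event $A\le1$, we have $\|e_t\|\le R_0:=\|e_0\|+\rho\gamma+1$ for all
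$t\le T$.

\emph{Step 1: the buffer is small.} Let $k_t=(\|v_t\|-L)_+$. Since
$\mu I\preceq H\preceq LI$, we have
$\|v_t-H(\tilde x_t)u_t\|\le\max\{\|v_t\|-\mu,L\}$. So on the event $A\le1$, (\ref{eq:fast})
gives
\begin{equation}\label{eq:queue}
k_{t+1}\le(k_t-\mu)_++\|\zeta_{t+1}\|+O(\eta).
\end{equation}
Let $A'=\max_{t\le T}|\sum_{s<t}(\|\zeta_{s+1}\|-\E_s\|\zeta_{s+1}\|)|$. Doob's inequality
gives $\E[\eta A']=O(\nu)$. For small $\eta$ we have
$\E_s\|\zeta_{s+1}\|+O(\eta)\le\mu/2$, so unrolling (\ref{eq:queue}) yields
\[
k_t\le(k_0-\mu t/2)_++\mu+2A' .
\]
Hence $\|\hat g_t\|\le\eta(L+\mu+2A')$ whenever $2\|\hat g_0\|/(\mu\eta)\le t\le T$.

Summing (\ref{eq:queue}) also gives
\[
\mu\cdot\#\{t<T:k_t>\mu\}\le k_0+\sum_{t<T}\|\zeta_{t+1}\|+O(\eta T),
\]
and the right side has expectation $O(\nu T)$.

\emph{Step 2: averaging.} Split the times $t<T$ into windows of
$N=\lceil\log^2(1/\nu)\rceil$ steps. Call the window starting at $t$ good if
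$\|v_t\|\le L+\mu$ and $\|e_t\|\le R_0$. Since $N\nu\to0$, Step 1 shows that the fraction of
bad windows tends to zero in probability. On a good window, Lemma~\ref{lem:avg} applies to
(\ref{eq:fast}) with $H=H(x_t)$, $P=0$ and $\beta=O(N\eta)=o(\nu)$. So the mean of
$\gap(x_t,\bar\Sigma)$ over all windows tends to zero in probability.

\emph{Step 3: the limit.} As in the proof of Theorem~\ref{thm:limit}, it suffices to consider
sample paths on which this mean, $A$ and $\eta A'$ all tend to zero. View them as functions
of $\tau=\alpha t$. By Lemma~\ref{lem:slow}, along a subsequence $e_t$ converges uniformly to
a Lipschitz function $e$, and $u_tu_t^\top$ converges weak-$*$ to an $\cS$-valued function
$S$.

The map $\nabla F$ is a bi-Lipschitz diffeomorphism of $\R^d$, so we can define
$X=(\nabla F)^{-1}(-e)$. Since $\nabla F(x_t)=\hat g_t-e_t$, Step 1 shows that
$x_t-X(\alpha t)\to0$ uniformly over the stated range of $t$. The earlier times occupy a
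$\tau$-interval of length $O(\eta)$, which does not affect the limit. Lemma~\ref{lem:slow}
now gives $\dot e=-e+\varsigma\gamma J(X,S)$ with $e(0)=e_0$. Step 2 gives
$\int\gap(X,S)=0$, so $S$ is active almost everywhere. This is (\ref{eq:newton}).

\emph{Step 4: descent.} By (\ref{eq:chain}) and (\ref{eq:newton}),
\[
\tfrac{d}{d\tau}\Phi(X)=\langle\nabla F(X)+\varsigma\gamma J(X,S),\dot X\rangle
=-\langle\dot X,H(X)\dot X\rangle\le-\tfrac1L\|H(X)\dot X\|^2 .
\]
Suppose $\varsigma=1$ and $\gamma\rho'<\mu$. Each function
$F+\gamma\langle H(\cdot),S\rangle$ with $S\in\cS$ is $(\mu-\gamma\rho')$-strongly convex,
and so is their maximum $\Phi$. The vector $-H(X)\dot X$ is a subgradient of $\Phi$ at $X$.
Hence $\|H(X)\dot X\|^2\ge2(\mu-\gamma\rho')(\Phi(X)-\min\Phi)$, and Gr\"onwall's inequality
completes the proof. \qed

\end{document}
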